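# A Positivity Gap for Bosonic Replicas at Zero Topological Charge

Claude

*Autonomous unpublished manuscript*

**Abstract.** At zero topological charge, the finite volume QCD partition function is an integral with a positive weight, over $U(n)$ for $n$ fermionic replicas and over $Gl(m)/U(m)$ for $m=-n$ bosonic replicas. Chiral random matrix theory defines it for every real $n$. We ask for which $n$ it is still the Laplace transform, in the quark mass, of a positive measure. For bosonic replicas at topological charge $\nu=0$ we prove that this holds if and only if $m\ge 1/2$, so that a gap separates them from the replica limit. For $1/2\le\nu\le1$ there is no such gap. For fermionic replicas at $\nu=0$ a positive measure exists for all sufficiently small $n>0$ and for $n=1/2$, and does not exist if the fractional part of $n$ exceeds $1/2$. The other non-integer fermionic values are left open.

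## 1. Introduction

The replica trick obtains a quenched average from the moments of a partition function. For a positive or negative integer number of replicas these moments are integrals over a Goldstone manifold. The replica limit passes through values for which no such manifold is available, and its validity has long been debated [2, 3, 4].

For the QCD Dirac spectrum near zero the relevant integrals are [1, 5]

$$
Z_\nu^{(n)}(x)=\int_{U(n)}dU\,{\det}^\nu U\,e^{\frac x2{\rm Tr}(U+U^{-1})},\qquad
Z_\nu^{(-m)}(x)=\int_{Gl(m)/U(m)}dU\,{\det}^\nu U\,e^{-\frac x2{\rm Tr}(U+U^{-1})}, \tag{1}
$$

where $x$ is the microscopic quark mass and $\nu$ the topological charge. Dalmazi and Verbaarschot [1] compared their replica limits. In a saddle point expansion they found the oscillating part of the spectral density with fermionic replicas only. They also obtained the small mass logarithm by continuing the small mass series in $n$.

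Much has since been learned about non-integer $n$. Exact replica limits follow from Painlevé and Toda equations [6, 7], also for bosonic replicas [8]. The non-integer moments are Painlevé III $\tau$-functions [9, 10]. For $\nu=0$ and $|{\rm Re}\,n|<1$, Ehrhardt [11] expressed them as operator determinants and proved their large mass asymptotics.

In this article we ask whether the continued partition function is still an integral. For $\nu=0$ both expressions in (1) have the form

$$
Z(x)=\int e^{x\sigma}\,d\mu(\sigma),\qquad \mu\ge0,\quad x>0, \tag{2}
$$

with $\sigma=\pm\frac12{\rm Tr}(U+U^{-1})$. The bosonic one has this form for every real $\nu$. Any effective theory with a positive weight and an action linear in the mass gives (2), whatever its fields may be. We call $n$ *admissible* if (2) holds.

Positivity after continuation in a dimension is familiar from the Wallach set [12] and from the $z$-measures of Borodin and Olshanski [13]. We have not found the question raised for the integrals (1). Our results are as follows.

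i) For $\nu=0$, a number $m>0$ of bosonic replicas is admissible if and only if $m\ge1/2$.

ii) For $1/2\le\nu\le1$, every $m>0$ is admissible.

iii) For $\nu=0$, all sufficiently small $n>0$ are admissible, and so is $n=1/2$. No $n>0$ with fractional part larger than $1/2$ is admissible.

Thus at $\nu=0$ the replica limit can be taken through positive measures from the fermionic side, but not from the bosonic side.

We write the partition function as a gas of particles on a half line, using an identity of Basor and Ehrhardt [14]. The result is a variant of Ehrhardt's formula that covers all negative $n$ and $|\nu|<1$. For half-integer $\nu$ the gas is that of McCoy, Tracy and Wu [15], and with a constant fugacity it occurs in work of Petrov [16]. Our fugacity changes sign. The main step is to show that the power of $x$ in the leading saddle point term compensates the negative part.

In section 2 we define the partition function and state the results. The gas is derived in section 3. Fermionic replicas are treated in section 4 and bosonic replicas in section 5. We conclude in section 6, and a trace expansion is proved in the Appendix.

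## 2. The Partition Function at Non-Integer Replica Number

We use the chiral unitary ensemble with a Jacobi weight. Let $y_j=\sin^2(\theta_j/2)\in(0,1)$, $j=1,\dots,N$, have density proportional to

$$
\prod_{j<k}(y_j-y_k)^2\prod_j y_j^\nu(1-y_j)^{-1/2},\qquad \nu>-1. \tag{3}
$$

The nonzero Dirac eigenvalues in microscopic units are $\pm i\lambda_j$ with $\lambda_j=2N\sqrt{y_j}$. The moments of the fermion determinant are

$$
Z^{(n)}_{\nu,N}(x)=x^{n\nu}\Big\langle\prod_j(x^2+\lambda_j^2)^n\Big\rangle .
$$

We define $Z_\nu^{(n)}=\lim_{N\to\infty}C_NZ_{\nu,N}^{(n)}$, with constants $C_N>0$ such that the limit is finite and not identically zero. This fixes it up to a constant factor, which plays no role. The limit will be shown to exist in every case in which it is used.

Let $\nu=0$ and $n>-1$, and put $t=x^2/4N^2$. Substitute $y_j+t=(1+t)y_j'$. Then $Z_{0,N}^{(n)}(x)/Z_{0,N}^{(n)}(0)$ equals $(1+t)^{N^2+N(n-1/2)}$ times the probability that all points exceed $t/(1+t)$ in the ensemble (3) with $\nu$ replaced by $n$. The hard edge limit of the Jacobi ensemble (see [9, 11]) gives

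$$
Z_0^{(n)}(x)=e^{x^2/4}\det(1-B_n)_{L^2(0,x)},\qquad B_n(\lambda,\lambda')=\sqrt{\lambda\lambda'}\int_0^1 t\,J_n(t\lambda)J_n(t\lambda')\,dt. \tag{4}
$$

For positive integer $n$ this equals $\det I_{j-k}(x)$ [17], which is the $U(n)$ integral.

For $n=-m$ a negative integer, regard the $y_j$ as eigenvalues of a unitarily invariant matrix $Y$. Then $\det(t+Y)^{-m}$ is the average of $\det(t+Q^\dagger YQ)^{-N}$ over $N\times m$ isometries $Q$. The corner $Q^\dagger YQ$ is again a Jacobi matrix, with both exponents in (3) raised by $N-m$. Therefore

$$
\langle\det(t+Y)^{-m}\rangle\propto\int_{(0,1)^m}\prod_{j<k}(y_j-y_k)^2\prod_{j=1}^m y_j^{\nu-m}(1+t/y_j)^{-N}(1-y_j)^{N-m-1/2}dy_j .
$$

With $y_j=xe^{s_j}/2N$ the limit is $x^{m\nu}$ times the $Gl(m)/U(m)$ integral. Our definition therefore agrees with (1) in this case as well.

We write $\Phi(x)=e^{-nx}Z_\nu^{(n)}(x)$. By Bernstein's theorem, a function on $(0,\infty)$ is *completely monotone* if and only if it is the Laplace transform of a positive measure on $[0,\infty)$. So $n$ is admissible if $\Phi$ is completely monotone. This class is closed under positive combinations, products, exponentiation and pointwise limits. We call $\Phi$ *infinitely divisible* if

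$$
-\partial_x\log\Phi(x)=\int_0^\infty\kappa(s)\,e^{-xs}\,ds \tag{5}
$$

with $\kappa\ge0$. Every positive power of $\Phi$ is then completely monotone.

**Theorem 1.** *Let $n=-m<0$.*

*(a) For $\nu=0$, $n$ is admissible if and only if $m\ge1/2$.*

*(b) For $0\le\nu\le1$, $\Phi$ is completely monotone if $m^2+\nu^2\ge1/4$, and infinitely divisible if $m^2+\nu^2\ge1$.*

**Theorem 2.** *Let $\nu=0$ and $n>0$.*

*(a) If $k+\frac12<n<k+1$ for an integer $k$, then $n$ is not admissible.*

*(b) There is an $n_0>0$ such that $\Phi$ is infinitely divisible for $n\le n_0$.*

*(c) For $n=1/2$, $\Phi$ is completely monotone.*

## 3. Calculation of the Partition Function

In this section $|\nu|<1$ and ${\rm Re}\,n<1$. If $B$ is invertible and $A-B$ is trace class, we write

$$\det(A:B)=\det\big(1+B^{-1}(A-B)\big).$$

This is continuous when $B^{-1}$ converges strongly and $A-B$ converges in the trace norm $\|\cdot\|_1$.

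### 3.1 Finite $N$

We use the following identity [14, Propositions 3.3 and 4.1, case II]. Let $b(z)=\sum_{k\ge1}b_kz^k$ be analytic near the closed unit disc. Put $a=e^{b(z)+b(1/z)}$ and $\phi=e^{b(1/z)-b(z)}$, with Fourier coefficients $a_k$ and $\phi_k$. Then

$$
\det(a_{j-k}-a_{j+k+1})_{0\le j,k<N}=\exp\Big(\tfrac12\sum_k kb_k^2-\sum_{k\ \rm odd}b_k\Big)\det(1+A),\qquad A=(-\phi_{2N+j+k+1})_{j,k\ge0}. \tag{6}
$$

By Andréief's identity for the functions $\sin(j+\frac12)\theta$, the left side is proportional to

$$\int\prod_{j<k}(y_j-y_k)^2\prod_j a(e^{i\theta_j})\sin^2(\theta_j/2)\,d\theta_j .$$

We choose $e^{b(z)}=(1-rz)^n(1-\varrho z)^\gamma$ with $\gamma=\nu-\frac12$ and $0\le r<\varrho<1$. For $\varrho\to1$ the second factor produces the weight (3), by dominated convergence.

Put $q=1/z$ in the contour integral for $\phi_k$ and collapse the contour onto the cut $[0,\varrho]$. For large $N$ this gives

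$$
A=A_{r,\varrho}=\frac1\pi\int_0^\varrho w_r(q)\Big(\frac{1-\varrho q}{\varrho-q}\Big)^{\gamma}q^{2N+\gamma}E_q\,dq,\qquad E_q=(q^{j+k})_{j,k\ge0}, \tag{7}
$$

where

$$
w_r(q)=\Big(\frac{q(1-rq)}{|q-r|}\Big)^n\times\begin{cases}\cos\pi\nu,&q>r,\\ \cos\pi(\nu+n),&q<r.\end{cases}
$$

We divide (6) by its value at $r=0$ and let $\varrho\to1$. Two facts justify the limit.

First, $\|E_q\|_1=(1-q^2)^{-1}$ and $w_r-w_0=O(1-q)$ near $q=1$. The $\varrho$-dependent factor in (7) tends to $1$ and is at most $(\varrho-q)^{-1/2}$, so it is uniformly integrable. Hence $A_{r,\varrho}-A_{0,\varrho}$ converges in trace norm.

Second, $A_{0,\varrho}$ is semidefinite with the sign of $\cos\pi\nu$, and its norm is at most $|\cos\pi\nu|$. For $\gamma\le0$ this bound follows from (7) and Hilbert's inequality. For $0<\gamma<\frac12$ the symbol $\phi$ is unimodular with $|\arg\phi|\le\pi\gamma$, so the norm is at most $\sup|\phi-\cos\pi\gamma|\le\sin\pi\gamma$. Thus

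$$1+A_{0,\varrho}\ge\min(1,1+\cos\pi\nu)>0.$$

The symbols converge boundedly almost everywhere, so $A_{0,\varrho}$ and $(1+A_{0,\varrho})^{-1}$ converge strongly.

Evaluating the exponential in (6), we obtain

$$
\Big\langle\prod_j|1-re^{i\theta_j}|^{2n}\Big\rangle=(1+r)^{n(1-n)/2}(1-r)^{-n\nu-n^2/2}\det(1+A_{r,1}:1+A_{0,1}). \tag{8}
$$

### 3.2 The Microscopic Limit

For a function $f$ on $(0,\infty)$, let $H[f]$ be the operator on $L^2(0,\infty)$ with kernel

$$
H[f](t,t')=\frac x\pi\int_0^\infty f(u)\,e^{-xu(2+t+t')}du .
$$

The operator $H[1]$ has kernel $1/\pi(2+t+t')$, so $0\le H[1]\le1$. We also have

$$
\|H[f]\|\le\sup|f|,\qquad \|H[f]\|_1\le\int_0^\infty|f(u)|\,e^{-2xu}\frac{du}{2\pi u}. \tag{9}
$$

Define

$$
W(u)=\Big|\frac{1+u}{1-u}\Big|^n\times\begin{cases}\cos\pi\nu,&u<1,\\ \cos\pi(\nu+n),&u>1.\end{cases} \tag{10}
$$

Put $r=e^{-x/N}$ and $q=e^{-xu/N}$, and identify $\ell^2$ with the step functions of mesh $1/N$. The kernel of $A_{0,1}$ differs from that of $H[\cos\pi\nu]$ by $O(N^{-1}(2+t+t')^{-2})$, so it converges in norm.

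Next, $E_q|dq/du|$ converges in trace norm to the operator with kernel $xe^{-xu(t+t')}$, and its trace norm is at most $1/2u$. Moreover

$$
\frac{1-rq}{|q-r|}=\frac{\sinh(x(1+u)/2N)}{\sinh(x|1-u|/2N)},
$$

so that $w_r(q)=W(u)e^{O(u/N)}$. By dominated convergence, $A_{r,1}-A_{0,1}\to H[W-\cos\pi\nu]$ in trace norm, locally uniformly in $n$.

Finally, $x_N^2+\lambda_j^2=N^2r^{-1}|1-re^{i\theta_j}|^2$ for $x_N=2N\sinh(x/2N)$. Hence (8) gives

$$
Z_\nu^{(n)}(x)=e^{nx}x^{-n^2/2}D(x),\qquad D(x)=\det\big(1+H[W]:1+H[\cos\pi\nu]\big). \tag{11}
$$

By (9), $D\to1$ as $x\to\infty$, so the limit is not identically zero. For real $n$ the average of $\prod_j(x^2+\lambda_j^2)^n$ is monotone in $x$ and the limit is continuous. Any other sequence $x_N\to x$ therefore gives the same result.

The prefactor in (11) is the leading saddle point term. For $\nu=\frac12$ and negative integer $n$ we have $W=0$, and the expansion stops after this term, as does the replica symmetric series in [1].

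### 3.3 Two Expansions

If the integral in (9) is finite, the Fredholm series and Cauchy's determinant give

$$
\det(1+H[f])=\sum_{k\ge0}\frac1{k!}\int\prod_{i=1}^k\frac{f(u_i)e^{-2xu_i}du_i}{2\pi u_i}\prod_{i<j}\Big(\frac{u_i-u_j}{u_i+u_j}\Big)^2 . \tag{12}
$$

The series converges absolutely. It describes a gas with fugacity $f$, and is completely monotone in $x$ if $f\ge0$.

For the second expansion, define measures on the simplex by

$$
d\tau_k(v)=\frac{\delta(1-\sum_i v_i)\,dv_1\cdots dv_k}{\pi^k\prod_{i=1}^k(v_i+v_{i+1})},\qquad v_i>0,\quad v_{k+1}=v_1,
$$

with total masses $t_k$, and put

$$
T[f](s)=\sum_{k\ge1}\frac{(-1)^{k+1}}k\int\prod_{i=1}^kf(sv_i/2)\,d\tau_k(v). \tag{13}
$$

We show in the Appendix that

$$
T[\cos\pi\alpha]=\frac18-\frac{\alpha^2}2\quad(|\alpha|\le1),\qquad \sum_{k\ \rm odd}\frac{t_k}k=\frac14,\qquad\sum_{k\ \rm even}\frac{t_k}k=\frac18. \tag{14}
$$

In particular $|T[f]|\le\frac38$ if $|f|\le1$. We also show that

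$$
\det(1+H[f]:1+H[g])=\exp\int_0^\infty\big(T[f]-T[g]\big)(s)\,e^{-xs}\frac{ds}s \tag{15}
$$

whenever $f,g$ are real, $|f|,|g|\le1$, $|f-g|\le Cu$, and $1+H[g]$ is invertible.

For $n<0$ we have $|W|\le1$. Equations (11), (14) and (15) then show that (5) holds with

$$
\kappa(s)=\frac{n^2+\nu^2}2-\frac18+T[W](s). \tag{16}
$$

Below, $\chi_\epsilon$ denotes the indicator function of $u>\epsilon$. By dominated convergence, $T[f\chi_\epsilon]\to T[f]$ pointwise as $\epsilon\to0$ if $|f|\le1$.

## 4. Fermionic Replicas

In this section $\nu=0$.

### 4.1 Small Mass Expansion

Rescaled to $L^2(0,1)$, the operator in (4) is $x^{2n+2}M^2$. Here $M=M(n,x^2)$ is the Hilbert–Schmidt operator with kernel $x^{-n}\sqrt{t\lambda}\,J_n(xt\lambda)$. It is analytic for ${\rm Re}\,n>-1$ and entire in $x^2$. Therefore

$$
Z_0^{(n)}(x)=F(n,x^2,x^{2n+2}),\qquad F(n,y,z)=e^{y/4}\det\big(1-zM(n,y)^2\big), \tag{17}
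$$

where $F$ is entire in $(y,z)$. Since $Z_0^{(0)}$ is constant, $F(0,y,y)=1$.

For real $n>-1$ this gives a convergent expansion

$$
Z_0^{(n)}(x)=e^{x^2/4}-c_nx^{2n+2}+\cdots,\qquad c_n={\rm Tr}\,M(n,0)^2=\frac1{4^{n+1}\Gamma(n+2)^2}>0 .
$$

The omitted terms are higher powers of $x$, and the series may be differentiated term by term.

Let $k+\frac12<n<k+1$ with an integer $k\ge-1$. Then $2k+3<2n+2<2k+4$, so the derivative of order $2k+4$ tends to $-\infty$ as $x\to0$. All even derivatives of (2) are nonnegative, so $n$ is not admissible.

This proves Theorem 2(a). The case $k=-1$ excludes $0<m<\frac12$ bosonic replicas. The term responsible is the one that produces the logarithm of [1] as $n\to0$.

### 4.2 Large Mass Estimates

We now let $n$ be complex with $|n|\le\frac1{10}$, and study

$$
g_n(x)=-\partial_x\log\Phi(x)=\frac{n^2}{2x}-\partial_x\log D(x)
$$

for complex $x$. By analytic continuation, (11) and (17) give the same function $g_n$. The constants $C$ below do not depend on $n$.

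For ${\rm Re}\,\omega>0$, let $\Pi(v)$ be the rank one operator with kernel $\omega e^{-\omega v(t+t')}$. Put

$$
H_0=\frac1\pi\int_0^\infty e^{-2v}\Pi(v)\,dv,\qquad V=\frac x\pi\int_0^\infty(W(u)-1)e^{-2xu}\Pi(xu)\,du .
$$

For $\omega=1$ these are $H[1]$ and $H[W-1]$.

We have $H_0=\omega L^TL$, where $L$ is the bounded operator with kernel $\pi^{-1/2}e^{-v-\omega vt}$. The operator $\omega LL^T$ has kernel $e^{-v-v'}/\pi(v+v')$ and is positive. Hence $R=(1+H_0)^{-1}$ exists. The determinant $\det(1+RV)$ is analytic in $\omega$ as long as ${\rm Re}\,\omega x>0$. For real $\omega$ it is constant, by a dilation of $t$. It therefore equals $D$.

We now write $V=V_0+V_1$ in each of three sectors. For $|\arg x|\le\pi/3$ we take $\omega=1$, $V_0=V$ and $V_1=0$.

For $0<\arg x<\pi/2$ we take $\omega=e^{-3\pi i/8}$. Let $\psi(u)=((1+u)/(1-u))^n$, with the principal branch. Then

$$
W(u)=\psi(u-i0)+i\sin\pi n\,\Big(\frac{u+1}{u-1}\Big)^n\,\mathbf 1_{u>1}.
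$$

We rotate the contour for $v=xu$ to $(0,\infty)$ in the first term and to $x+(0,\infty)$ in the second. This gives

$$
V_0=\frac1\pi\int_0^\infty(\psi(v/x)-1)e^{-2v}\Pi(v)\,dv,\qquad
V_1=\frac{i\sin\pi n}\pi\int_0^\infty\Big(\frac{2x+v}v\Big)^ne^{-2x-2v}\,\Pi(x+v)\,dv .
$$

These formulas continue $D$ to the sector $\pi/8\le\arg x\le3\pi/4$. The third sector is its mirror image.

For $0\le\arg v\le3\pi/4$ we have $\|\Pi(v)\|_1\le C/|v|$. We also have $\|H_0\Pi(v)\|_1\le C|v|^{-3/2}$, because $H_0$ maps $e^{-\omega vt}$ to a function bounded by $C/(|v|(1+t))$. On the rotated contour $|\psi(v/x)-1|\le C|nv/x|$. In the first sector we argue as in (9). So in all three sectors, for $|x|\ge1$,

$$
\|V_0\|_1\le\frac{C|n|}{|x|},\qquad \|V_1\|_1\le\frac{C|n||e^{-2x}|}{|x|^{9/10}},\qquad \|H_0V_1\|_1\le\frac{C|n||e^{-2x}|}{|x|^{14/10}} .
$$

Let $\Omega=\{|x|\ge x_0,\ {\rm Re}\,x\ge-\frac1{20}\log|x|\}$ with $x_0$ large. Within distance $1$ of $\Omega$ we have $|e^{-2x}|\le C|x|^{1/10}$, so $\|V\|_1\le C|n||x|^{-4/5}$ and $D\neq0$. Since $R=1-RH_0$,

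$$
\log D-{\rm Tr}\,V=-{\rm Tr}(RH_0V_0)-{\rm Tr}(RH_0V_1)+O(\|V\|_1^2).
$$

Apply Cauchy's estimate on discs of radius proportional to $|x|$ to the first term, and on unit discs to the other terms and to $\log D$. In $\Omega$ this gives

$$
|g_n(x)|\le C|n|,\qquad |h_n(x)|\le C|n||x|^{-13/10},\qquad\text{where } h_n=-\partial_x(\log D-{\rm Tr}\,V). \tag{18}
$$

On the bounded set $|x|\le x_0$, $|\arg x|\le\pi$, the function (17) tends uniformly to $1$ as $n\to0$. For $n$ in a small disc, $g_n$ is therefore bounded and analytic there, and $g_0=0$. By Schwarz's lemma the first bound in (18) extends to this set. In the same way the second extends to all of ${\rm Re}\,x\ge1$.

### 4.3 Positivity near the Replica Limit

We have ${\rm Tr}\,V=\int(W(u)-1)e^{-2xu}du/2\pi u$. Inverting the Laplace transform of $h_n$ on ${\rm Re}\,x=1$, we find that (5) holds for $x>1$ with

$$
\kappa_n(s)=\frac{n^2}2+\frac{W(s/2)-1}{2\pi}+\eta_n(s). \tag{19}
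$$

By (18), $\eta_n$ is continuous in $s$, analytic in $n$, and bounded by $C|n|e^s$. We show that $\kappa_n\ge0$ for small $n>0$ in three ranges of $s$.

*The range $0<s\le1$.* Here (16) and (19) are both analytic in $n$. They agree for $n<0$, and hence for all small $n$. On the simplex, convexity gives

$$s\le\sum_i\log\frac{2+sv_i}{2-sv_i}\le s\log3 .$$

Separating odd and even $k$ in (13) and using (14), we get

$$
\kappa_n(s)\ge\tfrac14(e^{ns}-1)-\tfrac18(3^{ns}-1)\ge0,
$$

because $3^z-1\le2z$ for $0\le z\le1$.

*The range $s\ge S$.* Expand $\log F$ in (17) in powers of $y$ and $z$. On $x=te^{i\pi}$ the imaginary part of the term $z^l$ carries a factor $\sin2\pi nl$, and $|\sin2\pi nl|\le l\sin2\pi n$. Uniformly for small $n>0$, therefore,

$$
-{\rm Im}\,g_n(te^{i\pi})=(2n+2)\,c_n\sin(2\pi n)\,t^{2n+1}\big(1+O(t^2)\big).
$$

Fix $\delta\le1$ such that the last factor exceeds $\frac12$ for $t\le\delta$.

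Move the inversion contour for $g_n$ to the curve ${\rm Re}\,x=-\delta-\frac1{40}\log(1+|{\rm Im}\,x|)$, together with a loop around $[-\delta,0]$. The region swept is covered by the first bound in (18). The shift is thus justified after integration against a smooth test function with compact support in $s>80$. On the curve, $|e^{xs}|\le e^{-\delta s}(1+|{\rm Im}\,x|)^{-2}$ for such $s$. Hence

$$
\kappa_n(s)=-\frac1\pi\int_0^\delta{\rm Im}\,g_n(te^{i\pi})\,e^{-ts}dt+O(ne^{-\delta s})\ \ge\ n\big(C^{-1}s^{-3}-Ce^{-\delta s}\big).
$$

This is positive for $s\ge S$, with $S$ independent of $n$. The same formula shows that $\kappa_n$ is bounded at infinity, so (5) holds for all $x>0$.

*The range $1\le s\le S$.* Let $\dot\kappa=\partial_n\kappa_n|_{n=0}$. In (19) we use $W-1\ge\log W$ and $\log\cos\pi n=O(n^2)$, and we expand $\eta_n$ in $n$. This gives

$$
\kappa_n(s)\ge n\dot\kappa(s)-Cn^2e^s. \tag{20}
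$$

It remains to bound $\dot\kappa$ from below. The limit (11) is locally uniform in $n$, so it commutes with $\partial_n$. Consequently

$$
\partial_n\log\frac{Z_0^{(n)}(x)}{Z_0^{(n)}(x')}\bigg|_{n=0}=\int_0^\infty B_0(\lambda,\lambda)\log\frac{x^2+\lambda^2}{x'^2+\lambda^2}\,d\lambda .
$$

Here we used the hard edge limit of the density, and the uniform bound $O(N)$ on the density of the $\theta_j$ [18, Theorem 7.32.2]. The $x$-derivative of this expression is the quenched condensate $\Sigma(x)=x(I_0K_0+I_1K_1)$, see [1]. So $\dot\kappa$ has Laplace transform $1-\Sigma$.

By Graf's addition theorem,

$$
\Sigma'(x)=I_0K_0-I_1K_1=\frac1\pi\int_0^\pi(1-\cos\varphi)\,K_0\big(2x\sin\tfrac\varphi2\big)\,d\varphi .
$$

Inserting $K_0(2xt)=\int_{2t}^\infty e^{-xs}(s^2-4t^2)^{-1/2}ds$, we obtain

$$
\dot\kappa(s)=\frac4{\pi s}\int_0^{\min(1,s/2)}\frac{t^2\,dt}{\sqrt{(1-t^2)(s^2-4t^2)}} .
$$

This has a positive lower bound on $[1,S]$. By (20), $\kappa_n>0$ there for small $n>0$, which proves Theorem 2(b).

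### 4.4 Half a Replica

For $n=\frac12$ we have $W\ge0$, so $\det(1+H[W\chi_\epsilon])$ is completely monotone by (12). Its ratio to $d_\epsilon(x)=\det(1+H[\chi_\epsilon])$ tends to $D(x)$ as $\epsilon\to0$, by the continuity property stated at the start of section 3. By (14) and (15),

$$
\frac{d_\epsilon(x)}{d_\epsilon(1)}\to\exp\Big(\frac18\int_0^\infty\frac{e^{-xs}-e^{-s}}s\,ds\Big)=x^{-1/8}.
$$

Thus $\Phi=x^{-1/8}D$ is a limit of completely monotone functions. This proves Theorem 2(c).

## 5. Bosonic Replicas

Let $n=-m<0$, and first assume $0\le\nu<1$. Since $T[W]\ge-\frac38$, equation (16) gives

$$
\kappa(s)\ge\tfrac12(m^2+\nu^2-1). \tag{21}
$$

So $\Phi$ is infinitely divisible if $m^2+\nu^2\ge1$.

Now assume only that $m^2+\nu^2\ge\frac14$. Put

$$
\alpha=\max\big\{\tfrac12,\ \nu,\ \min(1,|m-\nu|)\big\},\qquad c=-\cos\pi\alpha\in[0,1].
$$

Then $\alpha^2\le m^2+\nu^2$, and $W\ge-c$ by (10). Write $W\chi_\epsilon=f_+-f_-$ with $f_+\ge0$ and $0\le f_-\le c\chi_\epsilon$. We claim that

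$$
G_\epsilon(x)=\frac{\det(1+H[W\chi_\epsilon])}{\det(1-H[c\chi_\epsilon])}
$$

is completely monotone.

In (12), fix the particles with fugacity $f_+$ and sum over those with fugacity $-f_-$. The fixed particles multiply the fugacity of the others by

$$
p_{\mathbf u}(v)=\prod_{i=1}^k\Big(\frac{v-u_i}{v+u_i}\Big)^2\in[0,1].
$$

The result is

$$
G_\epsilon=\sum_{k\ge0}\frac1{k!}\int\prod_{i=1}^k\frac{f_+(u_i)e^{-2xu_i}du_i}{2\pi u_i}\prod_{i<j}\Big(\frac{u_i-u_j}{u_i+u_j}\Big)^2\ \frac{\det(1-H[f_-p_{\mathbf u}])}{\det(1-H[c\chi_\epsilon])}. \tag{22}
$$

For a nonpositive argument all terms of (13) have the same sign. Since $0\le f_-p_{\mathbf u}\le c\chi_\epsilon$, it follows that

$$T[-f_-p_{\mathbf u}]\ge T[-c\chi_\epsilon].$$

Apply (15), with $g=0$, to both determinants in (22). Their ratio is then the exponential of a completely monotone function. Every other factor in (22) is completely monotone as well, and the claim follows.

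By (14), (15) and dominated convergence,

$$
\lim_{\epsilon\to0}\log\frac{G_\epsilon(x)}{G_\epsilon(1)}=\int_0^\infty\Big(T[W](s)-\frac18+\frac{\alpha^2}2\Big)\frac{e^{-xs}-e^{-s}}s\,ds .
$$

Comparison with (5) and (16) gives

$$
\frac{\Phi(x)}{\Phi(1)}=x^{-(m^2+\nu^2-\alpha^2)/2}\ \lim_{\epsilon\to0}\frac{G_\epsilon(x)}{G_\epsilon(1)} .
$$

Both factors are completely monotone. This proves Theorem 1(b) for $\nu<1$, and together with section 4.1 it proves Theorem 1(a). For $\nu=0$ and $\frac12\le m\le1$ we have $\alpha=m$, so the available power of $x$ is used up exactly.

It remains to treat $\nu=1$, where $1+H[\cos\pi\nu]$ is not invertible. For $0<t<t'$ let

$$
Q_N(\nu)=\Big\langle\prod_j(y_j+t)^{-m}\Big\rangle\Big/\Big\langle\prod_j(y_j+t')^{-m}\Big\rangle .
$$

This is the mean of a decreasing function of the $y_j$, taken with the density (3) multiplied by $\prod_j(y_j+t')^{-m}$. On ordered configurations that density is log-supermodular, so increasing functions are positively correlated [19]. Hence $Q_N$ is nonincreasing in $\nu$.

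As $\nu\to-1$, one point sticks to $y=0$, and the others follow (3) with $\nu=1$. Thus $Q_{N+1}(\nu)\to(t'/t)^mQ_N(1)$, and

$$
(t/t')^m\,Q_{N+1}(-1+\epsilon)\le Q_N(1)\le Q_N(1-\epsilon).
$$

Put $t=x^2/4N^2$ and $t'=x'^2/4N^2$. For $|\nu|<1$, both $Q_N(\nu)$ and $Q_{N+1}(\nu)$ tend to $(x/x')^{m\nu}Z_\nu^{(-m)}(x)/Z_\nu^{(-m)}(x')$. The function (16) has the same bounded limit for $\nu\to1$ and for $\nu\to-1$. The two bounds therefore agree when first $N\to\infty$ and then $\epsilon\to0$.

It follows that $Z_1^{(-m)}$ exists and is given by (5) and (16). By (21) it is infinitely divisible for every $m>0$. This completes the proof of Theorem 1.

## 6. Conclusions

We have asked when the replicated finite volume partition function remains an integral with a positive weight. For bosonic replicas at $\nu=0$ the answer is complete. The admissible values are $m\in\{0\}\cup[\frac12,\infty)$, so the replica limit is an isolated point, like the lowest point of a Wallach set. For $\frac12\le\nu\le1$ the gap is absent. Fermionic replicas at $\nu=0$ reach the replica limit through infinitely divisible measures, but are excluded from the upper half of every interval between integers.

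The results have two consequences outside the replica method. For every positive integer $m$ and $0\le\nu\le1$, the action ${\rm Tr}(U+U^{-1})$ has an infinitely divisible law under the bosonic weight in (1). Also, by (4), the Bessel gap probability with parameter $n$, multiplied by $e^{x^2/4-nx}$, is completely monotone for $-1<n\le-\frac12$, for $0\le n\le n_0$, and for $n=\frac12$.

The cases $n=\pm\frac12$ are the odd and even parts of the sine kernel. So $e^{x^2/2}$ times the sine kernel determinant on $(-x,x)$ is completely monotone. This last statement should be compared with the Painlevé V formula for the spin autocorrelation of the critical Ising chain [20], which has a spectral representation.

Our classification is not complete. We have not decided the fermionic values in $(n_0,\frac12)$ and in $(k,k+\frac12]$ for $k\ge1$, and we have not computed $n_0$. For bosonic replicas we have not treated $\nu>1$, or the region $\nu>0$, $m^2+\nu^2<\frac14$.

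We conjecture that at $\nu=0$ the obstruction of section 4.1 is the only one. This is true for a single eigenvalue with $\cos\theta$ uniformly distributed. In that case

$$
\langle|1-re^{i\theta}|^{2n}\rangle=\sum_{j\ge0}\binom{2n+1}{2j}\frac{r^{2j}}{2j+1},
$$

and all coefficients are nonnegative precisely for $n\in(-\infty,-\frac12]\cup\bigcup_{k\ge0}[k,k+\frac12]$.

## Appendix

We first prove (14). The function $\prod_i(v_i+v_{i+1})^{-1}$ is homogeneous of degree $-k$. In computing $t_k$ we may therefore replace the slice $\sum_iv_i=1$ by $v_1=1$. With $v_i=e^{\xi_i}$, the integral becomes the $k$-fold convolution of $1/(2\pi\cosh(\xi/2))$ at zero. By Fourier transformation,

$$
t_k=\frac1{2\pi}\int_{-\infty}^\infty\frac{dp}{\cosh^k\pi p},\qquad
T[\cos\pi\alpha]=\frac1{2\pi}\int_{-\infty}^\infty\log\Big(1+\frac{\cos\pi\alpha}{\cosh\pi p}\Big)dp .
$$

The last integral vanishes at $\alpha=\frac12$. Its derivative is $-\alpha$, because

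$$\int_{-\infty}^\infty\frac{dp}{\cosh\pi p+\cos\pi\alpha}=\frac{2\alpha}{\sin\pi\alpha}.$$

This gives the first formula in (14), with monotone convergence at $|\alpha|=1$. The values at $\alpha=0$ and $\alpha=1$ give the two sums.

We now prove (15). For $0<\zeta<1$ the operators $\zeta H[f]$ and $\zeta H[g]$ have norm less than one. Hence

$$
\log\det(1+\zeta H[f]:1+\zeta H[g])=\sum_{k\ge1}\frac{(-1)^{k+1}}k\,\zeta^k\,{\rm Tr}\big(H[f]^k-H[g]^k\big).
$$

Write the difference of powers as a telescoping sum, in which each term contains the trace class factor $H[f-g]$. Integrating over the $t$ variables gives

$$
{\rm Tr}\big(H[f]^k-H[g]^k\big)=\int\frac{\prod_if(u_i)-\prod_ig(u_i)}{\pi^k\prod_i(u_i+u_{i+1})}\,e^{-2x\sum_iu_i}\,du_1\cdots du_k .
$$

Substitute $u_i=sv_i/2$ with $\sum_iv_i=1$. The measure becomes $e^{-xs}s^{-1}ds\,d\tau_k(v)$. The numerator is at most $\sum_i|f-g|(u_i)\le Cs$ in modulus, uniformly in $k$. Since $\sum_kt_k/k=\frac38$, all sums and integrals converge absolutely, uniformly for $\zeta\le1$. Letting $\zeta\to1$ gives (15).

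## References

[1] D. Dalmazi and J.J.M. Verbaarschot, Nucl. Phys. B 592 (2001) 419, hep-th/0005229.

[2] J.J.M. Verbaarschot and M.R. Zirnbauer, J. Phys. A 18 (1985) 1093.

[3] A. Kamenev and M. Mézard, J. Phys. A 32 (1999) 4373.

[4] M.R. Zirnbauer, *Another critique of the replica trick*, cond-mat/9903338.

[5] H. Leutwyler and A. Smilga, Phys. Rev. D 46 (1992) 5607.

[6] E. Kanzieper, Phys. Rev. Lett. 89 (2002) 250201.

[7] K. Splittorff and J.J.M. Verbaarschot, Phys. Rev. Lett. 90 (2003) 041601.

[8] V.Al. Osipov and E. Kanzieper, Phys. Rev. Lett. 99 (2007) 050602, arXiv:0704.2968.

[9] C.A. Tracy and H. Widom, Commun. Math. Phys. 161 (1994) 289.

[10] P.J. Forrester and N.S. Witte, Commun. Pure Appl. Math. 55 (2002) 679.

[11] T. Ehrhardt, Adv. Math. 225 (2010) 3088, arXiv:1001.2340.

[12] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[13] A. Borodin and G. Olshanski, Commun. Math. Phys. 211 (2000) 335.

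[14] E.L. Basor and T. Ehrhardt, Oper. Matrices 3 (2009) 167, arXiv:0804.3073.

[15] B.M. McCoy, C.A. Tracy and T.T. Wu, J. Math. Phys. 18 (1977) 1058; H. Widom, *On the solution of a Painlevé III equation*, solv-int/9808015.

[16] L. Petrov, Electron. Commun. Probab. 15 (2010) 162.

[17] P.J. Forrester and T.D. Hughes, J. Math. Phys. 35 (1994) 6736.

[18] G. Szegő, *Orthogonal Polynomials*, 4th edition, American Mathematical Society, 1975.

[19] S. Karlin and Y. Rinott, J. Multivariate Anal. 10 (1980) 467.

[20] B.M. McCoy, J.H.H. Perk and R.E. Shrock, Nucl. Phys. B 220 (1983) 35.
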